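# Sold-out thresholds in event ticket pricing: an elementary proof

Claude

*Autonomous unpublished manuscript*

Li, Geng and Natarajan study ticket pricing under capacity limits, a cap on the average price, and a ceiling on the price of the lowest-quality category. They assume that capacities do not decrease as quality falls. Their main theorem says that quality thresholds determine which categories sell out. We give a short proof that treats all three constraints at once. Under vertical differentiation with uniformly distributed quality sensitivity, completing a square gives the optimum in terms of one scalar. Under multinomial logit demand with a common price sensitivity, a transfer of sales between two categories gives the threshold and the ordering of prices. The lowest category is exempt from the logit threshold when its price is at the ceiling. The logit argument also covers both price restrictions together, a case whose structure the original paper leaves open. Three secondary assertions of that paper fail as printed, and we give counterexamples and prove corrected versions.

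*Key words:* event ticket pricing; sold-out threshold; vertical differentiation; multinomial logit; exchange argument

## 1. Introduction

A venue that sells several classes of seats has to price them together, because a discount in one class draws buyers from the others. Each class has a fixed number of seats, and the venue may also have promised to keep tickets affordable. Li, Geng and Natarajan (henceforth LGN) model this decision as the *Event Ticket Pricing* (ETP) problem. Their main theorem, stated across their Propositions 1–6, is that the optimum has a *sold-out threshold structure*, with prices ordered by quality under logit demand.

LGN add one constraint at a time and analyze six problems. We work in their model, restated in Section 3, and give one argument for each kind of demand.

First, consider vertical differentiation. LGN use perturbations with several subcases, an induction on the number of products, the Karush–Kuhn–Tucker (KKT) conditions of a reduced problem, and a second recursion for the price ceiling. We replace these steps with one relaxation. In cumulative sales, revenue minus a multiple of the total price is a constant minus a sum of squares. We maximize it coordinate by coordinate over a box that contains the feasible set. The ordering of capacities makes the maximizer feasible and shows which categories sell out (Theorem 1).

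Next, consider logit demand. LGN analyze a separate KKT system for each set of constraints. We observe that moving sales from a larger-selling category to a smaller-selling one lowers the average price, and changes revenue at a rate equal to their price difference. The threshold and the price ordering follow without multipliers (Theorem 2).

The main proof consists of Theorems 1 and 2 and two short lemmas, and it uses no result of LGN. Our Propositions 1–6 then recover the explicit solutions and are numbered to match theirs. Three of their secondary assertions are false as printed:

- a rule for locating the vertical threshold;
- a comparison of two logit thresholds, which we prove when total capacity does not exceed the market;
- the claim that one logit threshold covers the lowest category when its ceiling binds.

Section 2 reviews earlier work and Section 3 states the model. Sections 4 and 5 treat the two demand models. Section 6 gives the counterexamples, and Section 7 concludes. Proofs are in Appendix A.

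## 2. Literature Review

We group earlier work by demand model.

For vertical differentiation, the use of cumulative quantities is the "upgrades approach" of Johnson and Myatt (2003, 2006), and the resulting separation of revenue is known. In dynamic pricing, Akçay et al. (2010) show that aggregate inventories govern prices, and Stamatopoulos and Tzamos (2019) reduce differentiated inventories to homogeneous ones. We handle the average price by the Lagrangian sufficiency argument of Everett (1963). The step we add is that the capacities and the ceiling can be relaxed to a box without loss.

For logit demand, concavity of revenue in market shares is known from Song and Xue (2007), Dong et al. (2009) and Li and Huh (2011). Keller (2013) and Shao and Kleywegt (2020) give tractable formulations with constraints. Shao et al. (2025) and Pham and Mai (2026) develop algorithms for constrained logit and nested logit pricing. Our exchange is an equalizing transfer in the sense of Dalton (1920).

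The closest work is LGN, which contains the only earlier proof of the theorem that we know. The model, the threshold structure, the convexity of the logit feasible set, and the formulas in Propositions 1–6 are theirs, apart from the corrections noted in Section 6.

## 3. Problem Formulation

There are $N\ge2$ products with qualities $q_1>\dots>q_N>0$ and capacities $0\le\beta_1\le\dots\le\beta_N$. The market has size one. Put $K_j=\beta_1+\dots+\beta_j$ and $K_0=0$. With prices $p_j$ and demands $\alpha_j$, the problem is

$$
\begin{aligned}
\textbf{[ETP]}\qquad \max\quad & R=\textstyle\sum_j\alpha_jp_j\\
\text{s.t.}\quad & \alpha_j\le\beta_j\ \text{ for all } j, &&\textbf{(Cap)}\\
& S:=\textstyle\sum_jp_j\le B, &&\textbf{(AveP)}\\
& p_N\le U. &&\textbf{(CeilN)}
\end{aligned}
$$

In LGN's notation, $B=N\bar P$ and $U=U_N$. Setting $B=\infty$ or $U=\infty$ removes a restriction. Product $j$ is *sold out* if $\alpha_j=\beta_j$. A constraint is *effective* if deleting it raises the optimal revenue.

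**Vertically-Differentiated Demand.** A customer obtains utility $\theta q_j-p_j$, with $\theta$ uniform on $[0,1]$. Put $q_{N+1}=p_{N+1}=0$ and $Q_j=q_j-q_{j+1}$. Then

$$\alpha_j=z_{j-1}-z_j,\qquad z_0=1,\qquad z_j=\frac{p_j-p_{j+1}}{Q_j}.$$

Prices range over the set where these demands are probabilities, that is, $1\ge z_1\ge\dots\ge z_N\ge0$.

**Horizontally-Differentiated Demand.** Fix $\theta>0$ and put $v_j=\theta q_j$. For $p\in\mathbb R^N$,

$$\alpha_j=\frac{e^{v_j-p_j}}{1+\sum_ie^{v_i-p_i}},$$

and $\alpha_0=1-\sum_{j=1}^N\alpha_j$ is the no-purchase probability.

## 4. Pricing under Vertically-Differentiated Demand

Let $x_j=\alpha_1+\dots+\alpha_j=1-z_j$ denote cumulative sales. Summing price differences and exchanging the order of summation gives

$$p_j=\sum_{n\ge j}Q_n(1-x_n),\qquad R=\sum_jQ_jx_j(1-x_j),\qquad S=\sum_jjQ_j(1-x_j).\tag{1}$$

Since $p_N=q_N(1-x_N)$, the ceiling is a limit on the number of empty seats:

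$$K_N-x_N\le D:=K_N-1+U/q_N.$$

For $\lambda\in[0,1]$ and $0\le j\le N$, define

$$t_j(\lambda)=\min\Big\{1,\frac{1+j\lambda}2\Big\},\qquad x_j(\lambda)=\min\big\{K_j,\ \max\{t_j(\lambda),\,K_j-D\}\big\}.\tag{2}$$

Let $\sigma(\lambda)$ be the value of $S$ at $x(\lambda)$. It is continuous, piecewise linear and nonincreasing.

**THEOREM 1.** *Under vertical demand, [ETP] is feasible if and only if $U\ge0$, $D\ge0$ and $\sigma(1)\le B$. In that case, let $\lambda$ be the least number in $[0,1]$ with $\sigma(\lambda)\le B$. Then $x(\lambda)$ is the unique optimum.*

*Among $j=0,\dots,N$, let $s$ be the largest index with $K_j\le t_j(\lambda)$. Let $r$ be the least index with $K_j-x_j(\lambda)=D$, or $r=N$ if there is none. The sold-out products are exactly those with $j\le s$ or $j>r$.*

Thus cumulative sales follow the target $t_j$, except where capacity holds them down or the ceiling pushes them up. The next three subsections specialize (2), assuming feasibility throughout.

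### 4.1. Optimization with Capacity Constraints

**PROPOSITION 1.** *If $B=U=\infty$, the optimum is $x_j=\min\{K_j,1/2\}$, with prices given by (1).*

Seats are filled in order of quality until half the market is served or the venue is full.

### 4.2. Optimization with Capacity Constraints and Average Price Restriction

**PROPOSITION 2.** *Let $U=\infty$.*

*(i) Exactly the products $1,\dots,s$ are sold out. Product $j$ is among them if and only if either $K_j\le1/2$, or $1/2<K_j\le1$ and $B\le\sigma((2K_j-1)/j)$. In particular, (AveP) never lowers the threshold.*

*(ii) Suppose $s<N$ and $N\lambda\le1$. The second condition follows from the first when $K_N\le1$. Then*

$$\alpha_{s+1}=\frac{1+(s+1)\lambda}2-K_s,\qquad \alpha_j=\frac\lambda2\ \ (j>s+1),\qquad p_j=\frac{q_j}2-\frac\lambda2\sum_{n\ge j}nQ_n\ \ (j>s).$$

*For $j\le s$ we have $p_j=p_{s+1}+\sum_{n=j}^sQ_n(1-K_n)$. If $\lambda>0$, then*

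$$\lambda=\frac{\sum_{n>s}nQ_n+2\sum_{n\le s}nQ_n(1-K_n)-2B}{\sum_{n>s}n^2Q_n}.$$

If $s<N$ and $N\lambda>1$, the whole market is served, and (2) still gives the solution.

### 4.3. Optimization with All Three Constraint Classes

Theorem 1 already solves this case and gives both thresholds. For completeness, we also recover LGN's backward recursion. Put $U_j=Q_j(1-K_j+D)$, which is the sequence in their equation (8).

**PROPOSITION 3.** *Let $U<\infty$.*

*(i) For $j>r$, the optimal price is $p_j=\sum_{n\ge j}U_n$. If any product is sold out, then product 1 is.*

*(ii) For $m=N,N-1,\dots,0$, fix $x_j=K_j-D$ for $j>m$. Choose $x_1,\dots,x_m$ by solving the $m$-product problem with qualities $q_j-q_{m+1}$, price budget $B-\sum_{j>m}jU_j$, and no ceiling. Stop at the first $m$ with $K_m-x_m\le D$. The resulting vector is optimal. If $m<N-1$, products 1 and $N$ are both sold out.*

## 5. Pricing under Horizontally-Differentiated Demand

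Prices correspond one-to-one to demand vectors with $\alpha_0,\alpha_1,\dots,\alpha_N>0$, through

$$p_j=v_j+\log\alpha_0-\log\alpha_j.\tag{3}$$

Taking $\alpha_1,\dots,\alpha_N$ as the variables and differentiating, we obtain

$$\partial_jR=p_j-\frac1{\alpha_0},\qquad \partial_jS=-\frac1{\alpha_j}-\frac N{\alpha_0}.\tag{4}$$

The ceiling becomes the linear constraint $\alpha_0\le\gamma\alpha_N$, where $\gamma=e^{U-v_N}$.

**LEMMA 1.** *In these variables, $R$ is strictly concave and the feasible set is convex. If the set is nonempty, there is a unique optimum, and every effective constraint holds there with equality.*

The next lemma describes a transfer of sales from product $l$ to product $k$.

**LEMMA 2.** *Let $\alpha$ be optimal. Suppose that $k\ne l$, $\alpha_k<\beta_k$ and $\alpha_k\le\alpha_l$, and that $l\ne N$ or $p_N<U$.*

*(a) Then $p_k\le p_l$.*

*(b) If $p_k=p_l$, then $\alpha$ stays optimal after deleting (AveP), the capacity constraint of $l$, and, when $k=N$, (CeilN).*

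**THEOREM 2.** *Under logit demand, suppose [ETP] is feasible. At the optimum, put $M=N$ if $p_N<U$, and $M=N-1$ if $p_N=U$.*

*(i) For some $s\in\{0,\dots,M\}$, products $1,\dots,s$ are sold out and products $s+1,\dots,M$ are not. Moreover, $\alpha_{s+1}>\dots>\alpha_M$.*

*(ii) We have $p_1\ge\dots\ge p_N$. The inequality $p_j\ge p_{j+1}$ is strict in each of these cases:*

- *both products are sold out;*
- *(AveP) is effective;*
- *the capacity constraint of $j$ is effective;*
- *$j=N-1$ and (CeilN) is effective.*

*(iii) If $S<B$, then $p_{s+1}=\dots=p_M$.*

Both price restrictions may bind in Theorem 2. We now derive the explicit solutions, again assuming feasibility.

### 5.1. Optimization with Capacity Constraints

Let $W$ be the Lambert function, the inverse of $w\mapsto we^w$ on $[0,\infty)$.

**PROPOSITION 4.** *Let $B=U=\infty$. Then $p_1>\dots>p_s\ge p_{s+1}=\dots=p_N$. If $s<N$, put $c=1-K_s$ and $V=\sum_{j>s}e^{v_j}$. For $j>s$,*

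$$p_j=\frac1{\alpha_0}=\frac1c+W\Big(\frac Vc\,e^{-1/c}\Big),\qquad \alpha_j=(c-\alpha_0)\frac{e^{v_j}}V.$$

Each $s$ with $K_s<1$ gives one candidate, and the optimum is the feasible candidate with the largest revenue.

### 5.2. Optimization with Capacity Constraints and Average Price Restriction

**PROPOSITION 5.** *Let $U=\infty$. Exactly the products $1,\dots,s$ are sold out, and $\alpha_{s+1}>\dots>\alpha_N$. If (AveP) is effective, then $p_1>\dots>p_N$. If $K_N\le1$, then $s$ is at least the threshold of the problem with capacity constraints alone.*

The condition $K_N\le1$ cannot be dropped, as Example 2 shows.

### 5.3. Optimization with Capacity Constraints and Price Ceiling

If the ceiling is not effective, Proposition 4 applies. The remaining case is as follows.

**PROPOSITION 6.** *Let $B=\infty$ and let (CeilN) be effective, so that $p_N=U$.*

*(i) If $s=N-1$, then $p_1>\dots>p_N$ and $\alpha_N=(1-K_{N-1})/(1+\gamma)$.*

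*(ii) If $s<N-1$, then $p_1>\dots>p_s\ge p_{s+1}=\dots=p_{N-1}=U+\omega$ for some $\omega>0$. The demands satisfy*

$$\frac1{\alpha_N}=\max\Big\{\frac1{\beta_N},\ \gamma U+(1+\gamma)\omega\Big\},\qquad \alpha_j=\alpha_Ne^{v_j-v_N-\omega}\quad(s<j<N),$$

*and $\omega$ is the unique solution of*

$$(1-K_s)\max\Big\{\frac1{\beta_N},\ \gamma U+(1+\gamma)\omega\Big\}=1+\gamma+\sum_{s<j<N}e^{v_j-v_N-\omega}.\tag{5}$$

As before, the optimum is the best feasible candidate over $s$.

## 6. Additional Considerations

This section explains where our statements differ from LGN's.

### 6.1. Three Counterexamples

**Example 1 (location of the vertical threshold).** LGN's Proposition 2 locates the threshold using $T(k)$, the total price at the demand vector $(\beta_1,\dots,\beta_k,0,\dots,0)$. Take $q=(3,2,1)$, all $\beta_j=0.3$, $B=2.68$ and $U=\infty$. Since $T(3)=1.8<B<2.7=T(2)$, their part (2) says that product 2 sells out. Theorem 1 gives $\lambda=0.08$ and $\alpha=(0.3,0.28,0.04)$.

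With $q=(4,3,2,1)$, all $\beta_j=0.3$ and $B=4.04$, we again get $\lambda=0.08$ and $s=1$. Their part (3) gives threshold 2, because $T(3)=2.2\le B<4.3=T(2)$. Our Proposition 2(i) gives the correct rule.

**Example 2 (comparison of logit thresholds).** LGN's Proposition 5 says that (AveP) never lowers the threshold. Take $v=(6.6+\log8,\ 5.2)$, $\beta=(0.81,0.81)$, $B=11.8$ and $U=\infty$. At $\alpha=(0.8,0.1)$ we have $p=(6.6,5.2)$, $S=B$ and

$$\nabla R=(-3.4,-4.8)=0.16\,\nabla S.$$

No feasible direction raises revenue, so $\alpha$ is optimal by Lemma 1. Nothing sells out.

Now delete (AveP). If nothing sold out, Proposition 4 would give a common price $p$ with $p=1+e^{v_1-p}+e^{v_2-p}$, which forces $p>6.6$. Since $e^{v_1-v_2}>32$, we would have $\alpha_1>\frac{28}{33}\cdot\frac{32}{33}>0.81$, violating capacity. Hence (AveP) lowers the threshold in this instance.

**Example 3 (the lowest logit category).** LGN's Lemma 6, on which their Proposition 6 rests, asserts a single threshold under a binding ceiling. Take $v=(3,2,1)$, all $\beta_j=0.3$, $B=\infty$ and $U=1-\log2$. The ceiling reads $\alpha_0\le\alpha_3/2$. At $\alpha=(0.3,0.25,0.3)$, put $\mu=20/3-p_2$. Then

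$$\nabla R=(p_1-p_2)\nabla\alpha_1+(p_3-p_2+\mu/2)\nabla\alpha_3+\mu\nabla(\alpha_0-\alpha_3/2).$$

The three coefficients are positive, approximately $0.82$, $1.41$ and $5.18$, and the three corresponding constraints are tight. So $\alpha$ is optimal by Lemma 1. Products 1 and 3 sell out, while product 2 does not. The exception for product $N$ in Theorem 2 and the term $1/\beta_N$ in (5) are therefore necessary.

### 6.2. Smaller Differences

- The formulas in Proposition 2(ii) need $N\lambda\le1$. Otherwise they give a negative no-purchase probability.
- By (1), the numbers $U_j$ are price *differences*. LGN's recursion uses them as prices for $j>m$, and so subtracts $(m+1)\sum_{j>m}U_j$ from the budget. Proposition 3 corrects both expressions.
- LGN write $p_s>p_{s+1}$ in their Propositions 4 and 6. By Theorem 2(ii), equality requires product $s$ to be exactly full although its capacity constraint is not effective. Their price chain then holds with $s-1$ in place of $s$.
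- We read the strict price ordering in their Proposition 5 as conditional on (AveP) being effective, as their proof does.
- The exponent in our Proposition 6 contains $-\omega$. This agrees with the proof of their Lemma 6, whose statement prints $+\omega$.

## 7. Concluding Remarks

The ordering of capacities drives the threshold structure in both models. Under vertical demand, it makes the gap between cumulative capacity and target sales a convex sequence. Under logit demand, it guarantees spare seats in any lower category that sells less than a higher one, so a transfer to that category is possible.

We have not treated LGN's supplementary results on non-uniform quality sensitivity, weighted average prices, or changes to the seating plan. Formula (2) may help extend the last of these to problems with price restrictions.

## References

Akçay, Y., H. P. Natarajan, S. H. Xu. 2010. Joint dynamic pricing of multiple perishable products under consumer choice. *Management Science* **56**(8) 1345–1361.

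Dalton, H. 1920. The measurement of the inequality of incomes. *Economic Journal* **30**(119) 348–361.

Dong, L., P. Kouvelis, Z. Tian. 2009. Dynamic pricing and inventory control of substitute products. *Manufacturing & Service Operations Management* **11**(2) 317–339.

Everett, H. 1963. Generalized Lagrange multiplier method for solving problems of optimum allocation of resources. *Operations Research* **11**(3) 399–417.

Johnson, J. P., D. P. Myatt. 2003. Multiproduct quality competition: Fighting brands and product line pruning. *American Economic Review* **93**(3) 748–774.

Johnson, J. P., D. P. Myatt. 2006. Multiproduct Cournot oligopoly. *RAND Journal of Economics* **37**(3) 583–601.

Keller, P. W. 2013. Tractable multi-product pricing under discrete choice models. Ph.D. thesis, Massachusetts Institute of Technology.

Li, H., W. T. Huh. 2011. Pricing multiple products with the multinomial logit and nested logit models: Concavity and implications. *Manufacturing & Service Operations Management* **13**(4) 549–563.

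Li, Y., X. Geng, H. Natarajan. Event ticket pricing with capacity constraints and price restrictions. Working paper, University of Miami.

Pham, H. G., T. Mai. 2026. Constrained nested-logit pricing: An exact reformulation and global optimization method. arXiv:2611.09023.

Shao, H., A. J. Kleywegt. 2020. Tractable profit maximization over multiple attributes under discrete choice models. arXiv:2007.09193.

Shao, Q., T. Mai, S.-F. Cheng. 2025. Constrained pricing in choice-based revenue management. arXiv:2501.01764.

Song, J.-S., Z. Xue. 2007. Demand management and inventory control for substitutable products. Working paper, Duke University.

Stamatopoulos, I., C. Tzamos. 2019. Design and dynamic pricing of vertically differentiated inventories. *Management Science* **65**(9) 4222–4241.

## Appendix A: Proofs of Statements

### A.1. Vertically-Differentiated Demand

**Proof of Theorem 1.**

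*Step 1: relax to a box.* For feasible $x$, the number of empty seats $K_j-x_j$ starts at zero, is nondecreasing in $j$, and ends at no more than $D$. Hence

$$K_j-D\le x_j\le\min\{K_j,1\}\qquad(1\le j\le N).\tag{6}$$

Taking $j=N$ gives $D\ge0$ and $U\ge0$. The upper bound in (6) then equals $x_j(1)$, so $\sigma(1)\le S(x)\le B$. The three conditions are therefore necessary. Assume them from now on.

*Step 2: complete the square.* By (1),

$$R(x)-\lambda S(x)=\text{constant}-\sum_jQ_j\Big(x_j-\frac{1+j\lambda}2\Big)^2.$$

The point of the interval (6) nearest to $(1+j\lambda)/2$ is $x_j(\lambda)$. So $x(\lambda)$ is the unique maximizer of $R-\lambda S$ on the box. By continuity of $\sigma$, either $\lambda=0$ or $\sigma(\lambda)=B$. Every feasible $x\ne x(\lambda)$ therefore satisfies

$$R(x)<R(x(\lambda))+\lambda\big(S(x)-\sigma(\lambda)\big)\le R(x(\lambda)).$$

*Step 3: check feasibility.* By (2), $x_j(\lambda)$ starts at $x_0(\lambda)=0$ and is nondecreasing in $j$, so demands are nonnegative. The bound $x_N\le1$ and the ceiling hold by (6), and (AveP) holds by the choice of $\lambda$.

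For the capacities, put $g_j=K_j-t_j(\lambda)$, so that

$$K_j-x_j(\lambda)=\max\{0,\min\{g_j,D\}\}.\tag{7}$$

The sequence $K_j$ is convex because the $\beta_j$ are nondecreasing, and $t_j$ is concave in $j$. So $g_j$ is convex, with $g_0=-1/2$. Since $s$ is the last index with $g_s\le0$, convexity gives $g_j\le0$ for $j\le s$ and $0<g_{s+1}<\dots<g_N$.

Thus (7) is zero up to $s$, then increases strictly as long as it is below $D$, and is constant once it equals $D$. Its increments are $\beta_j-\alpha_j$. They are nonnegative, and they vanish exactly when $j\le s$ or $j>r$. Q.E.D.

**Proof of Proposition 1.** Put $\lambda=0$ and $D=\infty$ in (2). Q.E.D.

**Proof of Proposition 2.** Here $D=\infty$, so $r=N$, and product $j$ is sold out exactly when $K_j\le t_j(\lambda)$. This always holds if $K_j\le1/2$ and never holds if $K_j>1$. Otherwise it means $\lambda\ge\tau:=(2K_j-1)/j$. On $[0,\tau]$ the coordinate $x_j(\cdot)$ increases strictly, so $\sigma$ decreases strictly. Hence $\lambda\ge\tau$ if and only if $B\le\sigma(\tau)$. This proves (i).

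If $s<N$ and $K_N\le1$, then $t_N<K_N\le1$, so $N\lambda<1$. Whenever $N\lambda\le1$, we have $x_j=K_j$ for $j\le s$ and $x_j=(1+j\lambda)/2$ for $j>s$. Taking differences and using (1) gives the demands and prices. Solving $S=B$ gives $\lambda$ when it is positive. Q.E.D.

**Proof of Proposition 3.** (i) For $j>r$ we have $x_j=K_j-D$, and (1) gives the price. If product 1 is not sold out, then $1/2\le\alpha_1<\beta_1$ by (2). Every other product then has $\alpha_j\le1/2<\beta_j$.

(ii) By Theorem 1, stage $m$ sets $x_j=\min\{K_j,t_j(\lambda_m)\}$ for $j\le m$, where $\lambda_m\in[0,1]$ is the least value that makes $S\le B$. Feasibility ensures that $\lambda_N$ exists.

If stage $m$ does not stop, then $g_m(\lambda_m)>D$. Raising $x_m$ to $K_m-D$ lowers $S$, so $\lambda_{m-1}$ exists and is at most $\lambda_m$. At the stopping stage, therefore, $g_j(\lambda_m)\ge g_j(\lambda_j)>D$ for all $j>m$. For $j\le m$, Step 3 and the stopping rule give $g_j(\lambda_m)\le\max\{0,g_m(\lambda_m)\}\le D$.

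By (7), the output is $x(\lambda_m)$. It satisfies $S\le B$, with equality unless $\lambda_m=0$, so Steps 2 and 3 show that it is optimal. If $m<N-1$, then $\alpha_N=\beta_N$, and (i) applies. Q.E.D.

### A.2. Horizontally-Differentiated Demand

Write $u_k$ for the $k$th unit vector. A direction is *feasible* if all sufficiently small positive steps along it are feasible.

**Proof of Lemma 1.** By (3) and (4), the Hessian of $R$ is

$$-\operatorname{diag}(1/\alpha_j)-(\alpha_0^{-1}+\alpha_0^{-2})\mathbf 1\mathbf 1^{\top},$$

which is negative definite. The constraints (Cap) and (CeilN) are linear. The constraint (AveP) reads $\alpha_0\le A(\alpha_1\cdots\alpha_N)^{1/N}$ for a constant $A>0$. It defines a convex set because the geometric mean is concave.

The function $R=\sum_j\alpha_j(v_j-\log\alpha_j)+(1-\alpha_0)\log\alpha_0$ extends continuously, with values in $[-\infty,\infty)$, to the compact closure of the feasible set. A maximizer there has $\alpha_0>0$. If it had some $\alpha_j=0$, moving a fraction $\varepsilon$ toward a feasible point would gain a positive multiple of $\varepsilon\log(1/\varepsilon)$ and lose only $O(\varepsilon)$. So the maximizer is feasible, and it is unique by strict concavity.

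After a slack constraint is deleted, this point remains a local, hence global, maximizer. So an effective constraint cannot be slack. Q.E.D.

**Proof of Lemma 2.** Let $d=u_k-u_l$. Small steps along $d$ preserve (Cap). They also preserve (CeilN), because $\alpha_0$ is unchanged and $\alpha_N$ falls only if the ceiling is slack. By (4),

$$\nabla R\cdot d=p_k-p_l,\qquad \nabla S\cdot d=\frac1{\alpha_l}-\frac1{\alpha_k}\le0.$$

(a) For every $\eta>0$, the direction $d+\eta u_k$ also preserves the linear constraints, and $S$ has a negative derivative along it. It is therefore feasible, so $p_k-p_l+\eta\,\partial_kR\le0$. Let $\eta\to0$.

(b) Since $v_k\ne v_l$, equal prices force $\alpha_k\ne\alpha_l$, so $\alpha_k<\alpha_l$. Each deleted constraint function thus has a negative derivative along $d$. Suppose $\alpha'$ is feasible after the deletion and earns more than $\alpha$. By concavity, $w=\alpha'-\alpha$ satisfies $\nabla R\cdot w>0$.

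The retained constraints are linear, and both $d$ and $w$ preserve them. For small $\eta>0$, the deleted constraint functions still have negative derivatives along $d+\eta w$. So $d+\eta w$ is feasible for the original problem. Revenue increases along it at the rate $\eta\nabla R\cdot w>0$, a contradiction. Q.E.D.

**Proof of Theorem 2.** By (3),

$$i<j\ \text{ and }\ \alpha_i\le\alpha_j\quad\Longrightarrow\quad p_i>p_j.\tag{8}$$

(i) Let $i<j\le M$, and suppose $i$ is not sold out. If $\alpha_i\le\alpha_j$, then Lemma 2(a) with $(k,l)=(i,j)$ contradicts (8). Hence $\alpha_j<\alpha_i<\beta_i\le\beta_j$. This gives both the threshold and the ordering of sales.

(ii) If $\alpha_j\le\alpha_{j+1}$, as happens when both products are sold out, then (8) gives $p_j>p_{j+1}$. Otherwise $\alpha_{j+1}<\alpha_j\le\beta_{j+1}$, and Lemma 2 applies with $(k,l)=(j+1,j)$. Part (a) gives $p_{j+1}\le p_j$. Part (b) excludes equality when one of the listed constraints is effective.

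(iii) For $s<i<j\le M$, both directions $\pm(u_i-u_j)$ are feasible. Hence $p_i=p_j$ by (4). Q.E.D.

**Proof of Proposition 4.** The price ordering is Theorem 2. For $j>s$, both directions $\pm u_j$ are feasible, so $p_j=p:=1/\alpha_0$ by (4). Then $\alpha_j=\alpha_0e^{v_j-p}$. These demands sum to $c-\alpha_0$, which gives the formula for $\alpha_j$ and the equation $cp=1+Ve^{-p}$. Equivalently, $(p-1/c)e^{p-1/c}=(V/c)e^{-1/c}$. Q.E.D.

**Proof of Proposition 5.** Only the comparison of thresholds goes beyond Theorem 2. Use bars for the optimum with capacity constraints alone, and suppose $s<\bar s$. Put $j=s+1$, $b=\beta_j$, $a=\alpha_0$ and $\bar a=\bar\alpha_0$. Then $\alpha_j<b=\bar\alpha_j$.

Near the optimum, the coordinates $k>s$ are restricted only by $S\le B$, whose gradient in these coordinates is nonzero. Lagrange's rule and (4) give $\varphi\ge0$ with

$$\frac1a-p_k=\varphi\Big(\frac1{\alpha_k}+\frac Na\Big)\qquad(k>s).\tag{9}$$

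For $k>s$, Theorem 2 gives $\bar p_k\le\bar p_j$. By (3) and (9),

$$\log\frac{\alpha_k}{\bar\alpha_k}=\log\frac{\alpha_j}b+(\bar p_k-\bar p_j)+(p_j-p_k)<\varphi\Big(\frac1{\alpha_k}-\frac1b\Big).$$

Multiply by $\alpha_k$, use $\alpha_k-\bar\alpha_k\le\alpha_k\log(\alpha_k/\bar\alpha_k)$, and sum over $k>s$. The first $s$ demands agree in the two solutions, so

$$\bar a-a<\varphi E/b,\qquad\text{where } E=\sum_{k>s}(b-\alpha_k).$$

Since $b\le\beta_k$ for $k>s$, we have $E\le K_N-1+a\le a$. Since $b\ge\alpha_k$ for $k\le s$, we also have $E\le Nb-1+a$.

Lowering $\bar\alpha_j$ is feasible in the barred problem, so $\bar p_j\ge1/\bar a$. Also, $p_j>\bar p_j-\log(\bar a/a)$ by (3). Using the tangent at $a$ to the concave function $y\mapsto\log y-1/y$, and then the two bounds on $E$, we get

$$\frac1a-p_j<\frac1a-\frac1{\bar a}+\log\frac{\bar a}a\le(\bar a-a)\Big(\frac1{a^2}+\frac1a\Big)<\frac\varphi b\Big(\frac E{a^2}+\frac Ea\Big)\le\varphi\Big(\frac1b+\frac Na\Big).$$

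This contradicts (9) at $k=j$, because $\alpha_j<b$. Q.E.D.

**Proof of Proposition 6.** Lemma 1 gives $p_N=U$, that is, $\alpha_0=\gamma\alpha_N$. Theorem 2 gives the price orderings and $\omega>0$. In case (i), the formula follows from $K_{N-1}+\alpha_N+\alpha_0=1$.

In case (ii), (3) gives the formula for $\alpha_j$. The direction $d=(1+\gamma)u_{N-1}-u_N$ preserves $\alpha_0=\gamma\alpha_N$, and it is feasible because product $N-1$ is not sold out. By (4),

$$0\ge\nabla R\cdot d=\gamma U+(1+\gamma)\omega-\frac1{\alpha_N}.$$

If $\alpha_N<\beta_N$, then $-d$ is also feasible and equality holds. This proves the formula for $1/\alpha_N$.

Summing all the probabilities gives (5). Its left side is nondecreasing in $\omega$ and its right side is strictly decreasing, so the solution is unique. Q.E.D.
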